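# Singularly Perturbed Stochastic Hybrid Systems: The Exact Interconnection Condition for Certificates with Rates of Polynomial Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite Foster functions certify stability of singularly perturbed stochastic hybrid systems under quadratic-type interconnection bounds. We determine how far these bounds can be relaxed when the slow and fast certificates each decrease in expectation at jumps, and their decay and coupling rates satisfy two-sided power bounds. The answer is given by one explicit function of the four rates. If it is bounded, every system with such certificates is uniformly globally asymptotically stable in probability for all small $\varepsilon$. If it is unbounded, a single system with the same rates fails to have this property for every $\varepsilon\in(0,1]$. Boundedness at infinity plays the same role for recurrence. The condition is strictly weaker than the quadratic-type condition and strictly stronger than the deterministic small-gain condition. For power-law rates with an exponential boundary layer and non-exponential reduced dynamics, only the quadratic-type exponents guarantee global stability.

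**Keywords:** Stochastic hybrid systems, Singular perturbations, Foster functions, Small-gain conditions.

## 1. Introduction

A classical way to prove stability of a two-time-scale ODE is to add a Lyapunov function $V$ of the reduced system to a Lyapunov function $W$ of the boundary layer (Saberi and Khalil, 1984). This requires interconnection bounds of *quadratic type*, in which the coupling is measured by the same functions as the decay. For deterministic systems this matching is unnecessary. Small-gain arguments allow mismatched rates in ODEs (Jiang et al., 1996; Christofides and Teel, 1996) and in hybrid systems (Liberzon et al., 2014). Moreover, small-gain conditions are necessary if stability must hold for all systems with given rates (Ito and Jiang, 2009).

Poveda (2023) extended the composite method to singularly perturbed stochastic hybrid dynamical systems (SP-SHDS), in the framework of Teel (2013). Poveda and Abdelgalil (2025) supplied proofs, sharper recurrence results and applications. Both papers use $(1-\theta)V+\theta W$ under quadratic-type bounds, and both give sufficient conditions. Carnevale et al. (2026) treat stochastic two-time-scale iterations under contraction and Lipschitz hypotheses. Deterministic arguments are known not to transfer automatically: even a cascade of a stable system and a stochastically input-to-state stable system can fail to be asymptotically stable in probability (see Moldenhauer et al., 2026, Sec. I). Sufficient stochastic small-gain criteria, based on rescaling and adding the certificates, appear in Ito and Nishimura (2016).

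This raises the question of whether the quadratic-type bounds are a limitation of the method or are forced by the random jumps. We answer it for certificates that each decrease in expectation at jumps and that satisfy, up to constant factors,

$$\dot V\le-\alpha_x(V)+\sigma_x(W),\qquad \dot W\le-\varepsilon^{-1}\alpha_z(W)+\sigma_z(V)$$

during flows, with rates of polynomial type. Our contributions are the following.

1. We give an explicit condition on the four rates that is necessary and sufficient for all such systems to be stable in probability for small $\varepsilon$. We give a second condition for recurrence.
2. We prove sufficiency with a concave Foster function that is not a sum. No sum of concave rescalings of $V$ and $W$ can get past the quadratic-type condition using these inequalities alone.
3. We prove necessity with one system, driven by a biased coin at each jump, that fails for every $\varepsilon\in(0,1]$. If the decay rates are linearly bounded, its jumps can obey any prescribed dwell time.
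4. For power laws, we identify all exponents that give the guarantees.

To our knowledge, no such characterization was available. Necessity refers to the class of systems with given rates, not to each system. We do not treat the jump conditions of Poveda (2023) in which one certificate compensates for an increase of the other.

Three ideas are borrowed. Concave comparison through Jensen's inequality is classical (Ladde and Lakshmikantham, 1980). Pairing a concave function with extremal martingales follows Burkholder (1984). The curve in Lemma 2 is a quantitative version of the paths of Dashkovskiy et al. (2010).

## 2. Preliminaries

### 2.1 Notation and Rates

We write $|z|_{\mathcal S}$ for the distance from $z$ to a set $\mathcal S$, and $r^+=\max\{r,0\}$ for real exponents $r$. OSC and LB stand for outer semicontinuous and locally bounded. Clarke gradients are denoted by $\partial,\partial_x,\partial_z$. If $W$ is locally Lipschitz and regular, then $\partial W\subset\partial_xW\times\partial_zW$ (Clarke, 1983, Prop. 2.3.15).

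A function $f\in\mathcal K_\infty$ is of *polynomial type* if there are $0<\ell\le1\le d$ such that

$$\lambda^\ell f(r)\le f(\lambda r)\le\lambda^df(r)\qquad\forall\,\lambda\ge1,\ r>0.\tag{1}$$

This class contains the positive powers. It is closed under sums, products, maxima, minima and compositions. Throughout, $\alpha_x,\alpha_z,\sigma_x,\sigma_z$ satisfy (1) with common $\ell,d$.

### 2.2 Basic Notions on Stochastic Hybrid Dynamical Systems

An SHDS flows by $\dot y\in F(y)$ on $C$ and jumps by $y^+\in G(y,\zeta^+)$ on $D$. The inputs $\zeta_1,\zeta_2,\dots$ are i.i.d. with law $\mu$ on $\mathbb R^m$. We impose the Basic Conditions of Teel (2013):

- $C$ and $D$ are closed.
- $F$ is OSC and LB, with nonempty convex values on $C$.
- $G$ is LB and nonempty on $D\times\mathbb R^m$, and $\zeta\mapsto\operatorname{graph}G(\cdot,\zeta)$ is measurable with closed values.

Random solutions are causal: the part of the graph with jump counter at most $j$ is measurable with respect to $\mathcal F_j=\sigma(\zeta_1,\dots,\zeta_j)$. Solutions start in a closed set $X\supset C\cup D\cup G(D\times\mathbb R^m)$.

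**Definition 1.** A compact set $\tilde{\mathcal A}$ is *uniformly globally asymptotically stable in probability* (UGASp) if the following hold for each $\theta>0$, uniformly over random solutions.

- (C1) For each $r>0$ there is $r_0>0$ such that solutions starting within $r_0$ of $\tilde{\mathcal A}$ stay within $r$ with probability at least $1-\theta$.
- (C2) For each $r_0>0$ there is $r>0$ with the same property.
- (C3) For each $r,r_0>0$ there is $T_*$ such that solutions starting within $r_0$ are, with probability at least $1-\theta$, within $r$ at all times $(t,j)$ with $t+j\ge T_*$.

**Definition 2.** An open bounded set $\mathcal O$ is *uniformly globally recurrent* (UGR) if flows have no finite escape times and, for each $\theta,r_0>0$, there is $T_*$ with the following property. With probability at least $1-\theta$, a maximal random solution with $|y(0,0)|\le r_0$ stops or hits $\mathcal O$ by hybrid time $t+j=T_*$.

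## 3. A Class of Singularly Perturbed SHDS

With $y=(x,z)$, $C=C_x\times C_z$ and $D=D_x\times D_z$, we consider

$$\begin{aligned}&y\in C,&&\dot x\in F_x(y),\quad\varepsilon\dot z\in F_z(y),\\&y\in D,&&y^+\in G(y,\zeta^+),\quad\zeta\sim\mu.\end{aligned}\tag{2}$$

The data $C,D,F_x,F_z,G,\mu$ do not depend on $\varepsilon$.

### 3.1 Boundary Layer and Reduced Dynamics

Let $\mathcal M$ be an OSC and LB quasi-steady-state map with nonempty values, with $\mathcal M(x)\subset C_z$ for $x\in C_x$. The boundary layer is $\dot z\in F_z(x,z)$ with $x$ frozen. The reduced flow map is $\tilde F(x)=\overline{\rm co}\,F_x(x,\mathcal M(x))$. For a compact set $\mathcal A$, let

$$\tilde{\mathcal A}=\{y\in X:\ x\in\mathcal A,\ z\in\mathcal M(x)\},$$

which we assume to be nonempty.

**Assumption 1.** There are nonnegative, locally Lipschitz, regular functions $V(x)$ and $W(y)$, and $\beta_1,\beta_2\in\mathcal K_\infty$, such that on $X$

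$$\beta_1(|x|_{\mathcal A})\le V\le\beta_2(|x|_{\mathcal A}),\qquad\beta_1(|z|_{\mathcal M(x)})\le W\le\beta_2(|z|_{\mathcal M(x)}).$$

Hence $V+W$ has compact sublevel sets in $X$ and vanishes there exactly on $\tilde{\mathcal A}$.

**Assumption 2.** For all $y\in C$, $f_z\in F_z(y)$ and $\tilde f\in\tilde F(x)$,

$$\max_{\nu\in\partial_zW(y)}\langle\nu,f_z\rangle\le-\alpha_z(W),\qquad\max_{\nu\in\partial V(x)}\langle\nu,\tilde f\rangle\le-\alpha_x(V).$$

**Assumption 3.** There is a continuous positive definite $\rho$, with $\rho(r)\le r$, such that for all $y\in D$

$$\int\sup_{g\in G(y,\zeta)}V(g_x)\,\mu(d\zeta)\le V-\rho(V),\qquad\int\sup_{g\in G(y,\zeta)}W(g)\,\mu(d\zeta)\le W-\rho(W).$$

### 3.2 Interconnection Conditions

**Assumption 4.** There is $k\ge0$ such that, for all $y\in C$ and $f_x\in F_x(y)$:

(a) $\max_{\nu\in\partial_xW(y)}\langle\nu,f_x\rangle\le\sigma_z(V)+k\,\alpha_z(W)$;

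(b) some $\tilde f\in\tilde F(x)$ satisfies $\max_{\nu\in\partial V(x)}\langle\nu,f_x-\tilde f\rangle\le\sigma_x(W)+\frac12\alpha_x(V)$.

We call (2) *admissible* if Assumptions 1–4 hold. We call it *weakly admissible* if they hold with a constant $c_0\ge0$ added to the right-hand sides in Assumptions 2 and 4, and with Assumption 3 required only outside a bounded set.

For an admissible system and $2k\varepsilon\le1$, the chain rule gives, almost everywhere during flows,

$$\dot V\le-\tfrac12\alpha_x(V)+\sigma_x(W),\qquad\dot W\le-\tfrac1{2\varepsilon}\alpha_z(W)+\sigma_z(V).\tag{3}$$

**Remark 1.** Poveda (2023, Assumption 6) bounds the left sides in (a) and (b) by $k_1\varphi_x\varphi_z+k_2\varphi_z^2$ and $k_3\varphi_x\varphi_z$, where the decay rates are $k_x\varphi_x^2$ and $k_z\varphi_z^2$. Suppose these decay rates equal $\alpha_x(V)$ and $\alpha_z(W)$. Young's inequality then gives Assumption 4 with $\sigma_z$ a multiple of $\alpha_x$ and $\sigma_x$ a multiple of $\alpha_z$.

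## 4. Main Results

For $v,w>0$, define

$$A=\frac{\sigma_x(w)}{\alpha_x(v)},\quad B=\frac{\sigma_z(v)}{\alpha_z(w)},\quad P=\frac{w\,\sigma_x(w)}{v\,\alpha_z(w)},\quad Q=\frac{v\,\sigma_z(v)}{w\,\alpha_x(v)}.$$

Note that $AB=PQ$. The *gain* of the four rates is

$$\Gamma(v,w)=\min\big\{AB,\ \max\{A,P\},\ \max\{B,Q\}\big\}.\tag{4}$$

The ratios $A$ and $B$ compare supply with decay at one instant. The ratio $P$ compares $v$ with the total supply that $W$ delivers during its decay time $w/\alpha_z(w)$, and $Q$ is the mirror quantity. These totals matter because a random jump can concentrate a small supply into a rare large pulse without increasing its mean.

### 4.1 Uniform Global Stability in Probability

**Theorem 1.** *Let the four rates be of polynomial type.*

*(a) If $\Gamma$ is bounded, there is $\varepsilon^*>0$, depending only on the rates and on $k$, such that every admissible system renders $\tilde{\mathcal A}$ UGASp for all $\varepsilon\in(0,\varepsilon^*)$.*

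*(b) If $\Gamma$ is unbounded, there is an admissible system, with $k=0$, that has for every $\varepsilon\in(0,1]$ a complete random solution staying almost surely at a fixed positive distance from $\tilde{\mathcal A}$. In particular, $\tilde{\mathcal A}$ is not UGASp.*

*The system in (b) can be chosen with any prescribed minimum time between jumps in either of two cases: $(\alpha_x(r)+\alpha_z(r))/r$ is bounded on $(0,\infty)$; or this ratio is bounded on $(0,1]$ and $\Gamma$ is unbounded on $(0,1]^2$.*

Since $\Gamma\le AB$ and $\min\{A,B\}\le\max\{\Gamma,\sqrt\Gamma\}$, we have

$$\sup AB<\infty\ \Longrightarrow\ \sup\Gamma<\infty\ \Longrightarrow\ \sup\min\{A,B\}<\infty.\tag{5}$$

The next two remarks identify the outer conditions. Examples 1 and 2 show that neither implication can be reversed.

**Remark 2.** The first condition in (5) says that $\sigma_x/\alpha_z$ and $\sigma_z/\alpha_x$ are bounded. This is the quadratic-type case of Remark 1, and it is all that separable concave functions can certify from (3).

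Indeed, let $U_1,U_2$ be concave, strictly increasing and differentiable on $(0,\infty)$. Suppose $U_1(v)+U_2(w)$ is nonincreasing along the vector field on the right of (3). Letting $w\to0$, and separately $v\to0$, gives

$$U_2'(0^+)\sigma_z(v)\le\tfrac12U_1'(v)\alpha_x(v),\qquad U_1'(0^+)\sigma_x(w)\le\tfrac1{2\varepsilon}U_2'(w)\alpha_z(w).$$

Thus both slopes at zero are finite. Multiplying the two inequalities and using $U_i'\le U_i'(0^+)$ gives $AB\le1/(4\varepsilon)$.

**Remark 3.** The last condition in (5) is the classical small-gain condition, and it suffices when the jumps are deterministic. Suppose $\min\{A,B\}\le K$, and let $\chi=\alpha_x^{-1}\circ(4\sigma_x)$. Fix $\lambda\ge1$ with $\lambda^\ell>4K$. At $(\chi(w)/\lambda,w)$ we have $A>K$, so $B\le K$. Hence $\sigma_z\circ\chi\le\lambda^dK\alpha_z$. For small $\varepsilon$, the function $\max\{V,\chi(W)\}$ therefore decreases along (3), and it also decreases at deterministic jumps.

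### 4.2 Uniform Global Recurrence

**Theorem 2.** *Let the four rates be of polynomial type.*

*(a) If $\Gamma$ is bounded on $[1,\infty)^2$, there is $\varepsilon^*>0$, depending only on the rates and on $k$, such that every weakly admissible system has an open bounded UGR set for each $\varepsilon\in(0,\varepsilon^*)$.*

*(b) Otherwise, there is an admissible system that has no open bounded UGR set for any $\varepsilon\in(0,1]$.*

### 4.3 Power-Law Rates

Let $\alpha_x,\alpha_z,\sigma_x,\sigma_z$ be positive multiples of $r^{a_x},r^{a_z},r^{s_x},r^{s_z}$, with positive exponents. Set

$$t_x=1+s_x-a_z,\qquad t_z=1+s_z-a_x.$$

**Corollary 1.**

*(i) $\Gamma$ is bounded on $[1,\infty)^2$ if and only if $s_xs_z\le a_xa_z$ and $t_x^+t_z^+\le1$.*

*(ii) $\Gamma$ is bounded on $(0,1]^2$ if and only if $s_xs_z\ge a_xa_z$ and $t_x^+t_z^+\ge1$.*

*(iii) $\Gamma$ is bounded everywhere if and only if either $(s_x,s_z)=(a_z,a_x)$, or there is $t>0$ with*

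$$a_z-1=t(a_x-1),\qquad s_x=ta_x,\qquad s_z=a_z/t.$$

*If the rates have one set of exponents on $(0,1]$ and another on $[1,\infty)$, then $\Gamma$ is bounded if and only if the first set satisfies the inequalities in (ii) and the second satisfies those in (i).*

For pure powers, deterministic jumps allow the whole hyperbola $s_xs_z=a_xa_z$. Unless $a_x=a_z=1$, random jumps leave at most two points of it. One is the quadratic-type point. The other is the point at which (3) is weighted homogeneous. If $a_z=1\ne a_x$, only the quadratic-type point remains.

**Example 1.** Take $\alpha_x=r^3$, $\alpha_z=r^2$, $\sigma_x=r^{3/2}$ and $\sigma_z=r^4$. This is case (iii) with $t=1/2$, so every admissible system is UGASp for small $\varepsilon$. Here $AB=v/\sqrt w$ is unbounded, so the quadratic-type condition fails.

**Example 2.** Take $\alpha_x=\sigma_x=r^2$ and $\alpha_z=\sigma_z=r$. Then $\min\{A,B\}\le1$, so every admissible system with deterministic jumps is stable for small $\varepsilon$. However, $\Gamma(v,\sqrt v)=v^{-1/2}$ for $v\le1$. Random jumps can therefore destroy asymptotic stability for all $\varepsilon\in(0,1]$, under any prescribed dwell time.

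## 5. Proofs

Fix the following constants, which depend only on $d$:

$$L=d+1,\quad\kappa=\frac1L,\quad J=2L\log_2(2+4L),\quad R=2^{L(J+1)},\quad\delta=\frac1{4R^{2d}}.$$

### 5.1 Construction of a Concave Foster Function

We first show that time-scale separation turns a bounded gain into a small one. This needs an argument because $A$ and $Q$ do not improve as $\varepsilon\to0$.

**Lemma 1.** *If $\Gamma\le K$ everywhere, then for all small $\varepsilon$ the gain of the rates $(\alpha_x/2,\ \alpha_z/(2\varepsilon),\ \sigma_x,\ \sigma_z)$ is at most $\delta^2$ everywhere.*

*Proof.* The new ratios are $2A$, $2\varepsilon B$, $2\varepsilon P$ and $2Q$. Fix $\lambda\ge1$ with $\lambda^\ell\delta^2/2>K$. Let $N=\delta^2/(4\varepsilon)$, and take $\varepsilon$ so small that $N\ge1$ and $\sqrt N>\lambda^LK$. If the new gain exceeds $\delta^2$ at $(v,w)$, then

$$AB>N,\qquad\big(A>\delta^2/2\ \text{ or }\ P>N\big),\qquad\big(B>N\ \text{ or }\ Q>\delta^2/2\big).$$

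Since $AB>N$, one of $\max\{A,P\}$ and $\max\{B,Q\}$ exceeds $\sqrt N$.

Suppose $\max\{B,Q\}>\sqrt N$, and replace $v$ by $v/\lambda$. By (1), $A$ grows by a factor of at least $\lambda^\ell$, and $P$ grows by the factor $\lambda$. Each of $B$, $Q$, $AB$ shrinks by a factor of at most $\lambda^L$. Hence $\Gamma(v/\lambda,w)>K$.

Suppose $\max\{A,P\}>\sqrt N$, and replace $w$ by $w/\lambda$. Then $B$ does not decrease, and $Q$ grows by the factor $\lambda$. Each of $A$, $P$, $AB$ shrinks by a factor of at most $\lambda^L$. Hence $\Gamma(v,w/\lambda)>K$.

Both cases contradict $\Gamma\le K$. ∎

In the rest of this subsection, the rates satisfy (1) and $\Gamma\le\delta^2$ everywhere. Put

$$g_x(w)=\frac{w\sigma_x(w)}{\alpha_z(w)},\qquad g_z(v)=\frac{v\sigma_z(v)}{\alpha_x(v)},$$

so that $P=g_x(w)/v$ and $Q=g_z(v)/w$.

**Lemma 2.** *There is an increasing bijection $\Phi$ of $(0,\infty)$ such that*

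$$g_x\le\delta\Phi,\qquad g_z\le\delta\Phi^{-1},\qquad\lambda^\kappa\Phi(w)\le\Phi(\lambda w)\le\lambda^L\Phi(w)\quad(\lambda\ge1).$$

*Proof.* By (1), the functions $H_x(t)=\log(g_x(e^t)/\delta)$ and $H_z(s)=\log(g_z(e^s)/\delta)$ are $L$-Lipschitz. No pair $(v,w)$ has both $P>\delta$ and $Q>\delta$, since that would give $\Gamma>\delta^2$. Thus $s<H_x(t)$ and $t<H_z(s)$ never hold together. By continuity,

$$H_x(H_z(s))\le s,\qquad H_z(H_x(t))\le t.$$

Let $h(r)=\min\{\kappa r,Lr\}$. We claim that

$$H_x(t)+h(H_z(s)-t)\le s\qquad\forall\,s,t.\tag{6}$$

If $H_z(s)\le t$, the left side equals $H_x(t)-L(t-H_z(s))$, which is at most $H_x(H_z(s))\le s$. If $H_z(s)>t$, then $s\ge H_x(t)$, and

$$H_z(s)-t\le H_z(s)-H_z(H_x(t))\le L(s-H_x(t)).$$

This proves (6).

Define $\phi(r)=\sup_t\{H_x(t)+h(r-t)\}$. Every function in the supremum has difference quotients in $[\kappa,L]$, and (6) gives $\phi(H_z(s))\le s$. So $\phi$ is finite everywhere, has difference quotients in $[\kappa,L]$, and satisfies $\phi\ge H_x$. Take $\Phi=\exp\circ\,\phi\circ\log$. ∎

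Next we attach a concave composite function to each point of this curve. For $\Lambda\ge1$, let

$$\psi_\Lambda(r)=\int_0^r\min\big\{\Lambda,\max\{1,s^{\kappa-1}\}\big\}\,ds.$$

This function is concave and $C^1$ on $[0,\infty)$, with $\psi_\Lambda'\ge1$ and $\psi_\Lambda(1)\le L$. For $v_0=\Phi(w_0)$, set

$$\Lambda_x=\frac{\delta v_0}{g_x(w_0)},\qquad\Lambda_z=\frac{\delta w_0}{g_z(v_0)},\qquad E(v,w)=\psi_{\Lambda_x}\Big(\frac v{v_0}\Big)+\psi_{\Lambda_z}\Big(\frac w{w_0}\Big).\tag{7}$$

Lemma 2 gives $\Lambda_x,\Lambda_z\ge1$. We write $E_v,E_w$ for the partial derivatives of $E$.

**Lemma 3.** *Let $v,w\ge0$ and $R^{-1}\le\max\{v/v_0,w/w_0\}\le R$. Then*

$$E_v\sigma_x(w)+E_w\sigma_z(v)\le\tfrac12\Delta,\qquad\text{where }\Delta=E_v\alpha_x(v)+E_w\alpha_z(w).$$

*Proof.* The setting is symmetric in the two variables. We may therefore assume $v/v_0\in[R^{-1},R]$ and $\eta:=w/w_0\le R$. Then $1/v_0\le E_v\le R/v_0$, and so $\alpha_x(v_0)/v_0\le R^d\Delta$. Consequently,

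$$E_w\sigma_z(v)\le\frac{\Lambda_z}{w_0}R^d\sigma_z(v_0)=\delta R^d\frac{\alpha_x(v_0)}{v_0}\le\delta R^{2d}\Delta.\tag{8}$$

We claim that

$$\sigma_x(w)/v_0\le\delta R^d\Delta.\tag{9}$$

This is trivial for $w=0$. For $w>0$, evaluate $A,B,P,Q$ at $(v_0,w)$. Lemma 2 gives $P\le\delta\max\{\eta^\kappa,\eta^L\}$.

*Case 1: $\max\{1,\eta^{\kappa-1}\}\le\Lambda_z$.* Here $w_0E_w=\max\{1,\eta^{\kappa-1}\}$, so $P/\eta\le\delta R^dw_0E_w$. Therefore

$$\frac{\sigma_x(w)}{v_0}=\frac P\eta\,\frac{\alpha_z(w)}{w_0}\le\delta R^dE_w\alpha_z(w)\le\delta R^d\Delta.$$

*Case 2: $\max\{1,\eta^{\kappa-1}\}>\Lambda_z$.* Here $\eta<1$, so $P\le1$. Also $E_w=\delta/g_z(v_0)$. The bound $\Gamma\le\delta^2$ implies that $A$, $Q$ or $PQ$ is at most $\delta^2$. Since $P\le1$, either $A\le\delta^2$ or $PQ\le\delta^2$. In the first situation,

$$\frac{\sigma_x(w)}{v_0}\le\delta^2\frac{\alpha_x(v_0)}{v_0}\le\delta^2R^d\Delta.$$

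In the second,

$$\frac{\sigma_x(w)}{v_0}=PQ\,\frac{\alpha_z(w)}{g_z(v_0)}\le\delta E_w\alpha_z(w)\le\delta\Delta.$$

This proves (9), and hence $E_v\sigma_x(w)\le\delta R^{d+1}\Delta\le\delta R^{2d}\Delta$. Adding (8) and using $2\delta R^{2d}=1/2$ finishes the proof. ∎

Taking a weighted infimum joins these local functions while preserving concavity.

**Proposition 1.** *There is a continuous, concave, radially unbounded $U:\mathbb R^2_{\ge0}\to\mathbb R_{\ge0}$ that vanishes at $0$, is strictly increasing in each argument, and is locally Lipschitz away from $0$. For each compact $\mathcal C\subset\mathbb R^2_{\ge0}\setminus\{0\}$ there is $c>0$ with the following property. Along any absolutely continuous curve $(v,w)$, we have $\dot U\le-c$ at almost every time at which $(v,w)\in\mathcal C$ and*

$$\dot v\le-\alpha_x(v)+\sigma_x(w),\qquad\dot w\le-\alpha_z(w)+\sigma_z(v).$$

*Proof.* For $n\in\mathbb Z$, let $v_n=2^n$ and $w_n=\Phi^{-1}(v_n)$. Let $E_n$ be the function (7) attached to $(v_n,w_n)$. Define

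$$U_n=2^{\kappa n/2}(1+E_n),\qquad U=\inf_{n\in\mathbb Z}U_n.$$

Then $U$ is concave and $U(0)=0$.

Fix $(v,w)\ne0$ and put $N_n=\max\{v/v_n,w/w_n\}$. By Lemma 2, $2^\kappa\le N_n/N_{n+1}\le2^L$. Let $n_0$ be the least $n$ with $N_n\le1$. Then $N_{n_0}>2^{-L}$ and $E_{n_0}\le2L$. For $n<n_0$ we have $E_n\ge N_n\ge2^{\kappa(n_0-1-n)}$. It follows that

$$U_{n_0}\le(1+2L)\,2^{\kappa n_0/2},\qquad U_n\ge\tfrac12\,2^{\kappa(n_0+|n-n_0|)/2}\quad\forall\,n\in\mathbb Z.$$

So the infimum is attained, and every minimizer satisfies $|n-n_0|\le J$. In particular, $R^{-1}\le N_n\le R$ at every minimizer.

The same bounds show that $U$ is comparable to $2^{\kappa n_0/2}$. Hence $U$ is continuous at $0$ and radially unbounded. Away from $0$, it is locally the minimum of finitely many $C^1$ functions with positive partial derivatives. This gives the local Lipschitz property and strict monotonicity.

Finally, consider a time at which the curve is nonzero and both the curve and $U$ along it are differentiable. For a minimizer $n$, the function $U_n-U$ has a minimum at that time, so $\dot U=\dot U_n$. Lemma 3 gives

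$$\dot U\le-\tfrac12\,2^{\kappa n/2}\Big(\frac{\alpha_x(v)}{v_n}+\frac{\alpha_z(w)}{w_n}\Big).$$

Only finitely many $n$ occur on $\mathcal C$, which yields $c$. ∎

### 5.2 Proofs of Theorems 1(a) and 2(a)

*Proof of Theorem 1(a).* Take $\varepsilon$ small enough for (3) and Lemma 1. Apply Proposition 1 to the rates in (3), and put $\mathcal U(y)=U(V(x),W(y))$. On $X$, this function is continuous, has compact sublevel sets, and vanishes exactly on $\tilde{\mathcal A}$. It is nonincreasing during flows.

For $y\in D$, monotonicity, Jensen's inequality and Assumption 3 give

$$\int\sup_{g\in G(y,\zeta)}\mathcal U(g)\,d\mu\le U\Big(\int\sup_gV\,d\mu,\ \int\sup_gW\,d\mu\Big)\le U\big(V-\rho(V),\,W-\rho(W)\big).$$

The right side is at most $\mathcal U(y)$, and is strictly smaller off $\tilde{\mathcal A}$. Thus, on each set $\mathcal S=\{r\le\mathcal U\le r'\}$ with $r>0$, there is $c>0$ such that $\mathcal U$ decreases at rate at least $c$ during flows, and by at least $c$ in expectation at jumps.

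The rest is the usual Foster argument, which we include because $\mathcal U$ need not be regular. For a random solution, define:

- $Z_j$, the value of $\mathcal U$ at the start of the $j$th flow interval;
- $Z_j^-$, the infimum of $\mathcal U$ on that interval;
- $S_j$, the time spent in $\mathcal S$ during that interval, plus one if the interval ends at a point of $\mathcal S\cap D$.

All three are set to zero if the interval does not exist. They are $\mathcal F_j$-measurable by causality, and $\zeta_{j+1}$ is independent of $\mathcal F_j$. Hence

$$\mathbb E[Z_{j+1}\mid\mathcal F_j]\le\min\{Z_j^-,\ Z_j-cS_j\}.$$

So $(Z_j)$ is a nonnegative supermartingale, and

$$\mathbb P\Big(\sup_jZ_j\ge l\Big)\le\frac{Z_0}l\quad(l>0),\qquad\mathbb E\sum_jS_j\le\frac{Z_0}c.\tag{10}$$

The first bound gives (C1) and (C2).

For (C3), let $Z_0\le l_0$, $0<l\le l_0$ and $\theta\in(0,1)$. Choose $r=\theta l/3$, $r'=3l_0/\theta$ and $T_*=3l_0/(c\theta)$. Let $j_*$ be the first index with $Z_{j_*}^-<r$, which is a stopping time. By (10), and by the maximal inequality applied after $j_*$, each of the following events has probability at most $\theta/3$:

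$$\sup_jZ_j\ge r',\qquad\sum_jS_j\ge T_*,\qquad Z_j\ge l\ \text{ for some }j>j_*.$$

Outside these events, $\mathcal U(y(t,j))\ge l$ implies that the solution has remained in $\mathcal S$ up to $(t,j)$. Then $t+j\le\sum_iS_i<T_*$, which proves (C3). ∎

*Proof of Theorem 2(a).* For $i\in\{x,z\}$, define $\hat\sigma_i(r)=2\sigma_i(r)\min\{1,r^d\}$. These rates satisfy (1) with $2d$ in place of $d$. The ratios $\hat\sigma_x/\alpha_z$ and $\hat\sigma_z/\alpha_x$ are bounded on $(0,1]$.

The gain of $(\alpha_x/2,\alpha_z/2,\hat\sigma_x,\hat\sigma_z)$ is bounded everywhere:

- on $[1,\infty)^2$, by hypothesis;
- on $(0,1]^2$, because $AB$ is bounded there;
- for $w\le1\le v$, because $A$ and $P$ are bounded;
- for $v\le1\le w$, because $B$ and $Q$ are bounded.

For a weakly admissible system and fixed $\varepsilon$, the inequalities (3) hold up to an additive constant $c_1$. When $V+W$ is large, they imply

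$$\dot V\le-\tfrac14\alpha_x(V)+\hat\sigma_x(W),\qquad\dot W\le-\tfrac1{4\varepsilon}\alpha_z(W)+\hat\sigma_z(V).$$

To see the first, choose $\bar w\ge1$ with $\sigma_x(\bar w)\ge c_1$. If $W\ge\bar w$, then $\sigma_x(W)+c_1\le\hat\sigma_x(W)$. Otherwise $V$ is large, and $\sigma_x(\bar w)+c_1\le\alpha_x(V)/4$. The second inequality is obtained in the same way.

For small $\varepsilon$, Lemma 1 and Proposition 1 now give a function $\mathcal U$ with the preceding flow and jump properties on $\{\mathcal U\ge r\}$, for some $r>0$. This excludes finite escape times.

Let $\mathcal O$ be an open bounded set containing $\{\mathcal U\le r\}$. Stop the solution when it first meets $\{\mathcal U\le r\}$, and set the later $Z_j,S_j$ to zero. Then (10) still holds. Choose $r'$ and $T_*$ as above. With probability at least $1-\theta$, the stopped solution stays below $r'$ and has $\sum_jS_j<T_*$. On this event, the original solution stops or hits $\mathcal O$ by hybrid time $T_*+1$. ∎

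### 5.3 Proofs of Theorems 1(b) and 2(b)

**Proposition 2.** *Let $K_n=\Gamma(v_n,w_n)\to\infty$. After passing to a subsequence, one of $(v_n)$ and $(w_n)$, denoted $(r_n)$, has no accumulation point in $(0,\infty)$, and there is an admissible system with $k=0$ that has the following property. For every $\varepsilon\in(0,1]$ and all large $n$, some complete random solution satisfies $\max\{V,W\}\ge r_n/2$ at all times, almost surely.*

*Suppose also that there is $c$ with $\alpha_x(r)\le cr$ on $[0,v_n]$ and $\alpha_z(r)\le cr$ on $[0,w_n]$ for all $n$. Then the system can have any prescribed dwell time $T$.*

*Proof.* Since $A/P=Q/B$, we may pass to a subsequence on which either $A\le P$ and $Q\le B$ throughout, or the reverse inequalities hold throughout. We treat the first case, with $r_n=w_n$. There, $W$ acts as a reservoir and $V$ fires rare pulses. The estimates in Steps 1–3 treat both decay terms alike. The second case therefore follows by exchanging $V$ and $W$ in those steps and exchanging the jump multipliers in Step 4.

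In the first case, $P,B,AB\ge K_n$ at $(v_n,w_n)$. If a subsequence of $w_n$ converged in $(0,\infty)$, then $P\to\infty$ would force $v_n\to0$, while $B\to\infty$ would force $v_n\to\infty$. So there is no such subsequence.

*Step 1: a planar flow.* Put $\varepsilon_n=K_n^{-1/4}$ and $N=8^{-d}K_n^{1/2}$. Discard finitely many $n$ so that $N\ge96$. For $\varepsilon\in[\varepsilon_n,1]$, consider

$$\dot V=-\alpha_x(V)+\sigma_x(\min\{W,w_n\}),\qquad\dot W=-\varepsilon^{-1}\alpha_z(W)+\sigma_z(\min\{V,v_n\}).\tag{11}$$

From every point of $\mathbb R^2_{\ge0}$ there is a solution in $\mathbb R^2_{\ge0}$ defined for all $t\ge0$. Let $u=V/v_n$ and $s=W/w_n$, and define

$$\hat a(u)=\frac{\alpha_x(v_nu)}{\varepsilon_nv_n},\quad a=\hat a(1),\quad b=\frac{2^d\alpha_z(w_n)}{\varepsilon_nw_n},\quad p=\frac{\sigma_x(w_n)}{2^dv_n},\quad q=\frac{\sigma_z(v_n)}{2^dw_n}.$$

By (1),

$$\dot u\ge-\hat a(u)+p\,\mathbb I_{\{s\ge1/2\}},\qquad\dot s\ge-b+q\,\mathbb I_{\{u\ge1/2\}}\quad\text{when }s\le2.\tag{12}$$

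The bounds on $P$, $B$ and $AB$ give

$$p\ge Nb,\qquad q\ge Nb,\qquad pq\ge Nab.\tag{13}$$

If $p\ge a$, then (12) makes $\{u\ge1,\ s\ge1\}$ forward invariant. For such $n$ we use a solution that starts in this set and never jumps. For the remaining $n$, define $\pi=\pi_n\in(0,1/2)$ and $\gamma=\gamma_n$ by

$$\hat a(2\pi)=\frac p2,\qquad\gamma=\min\Big\{\frac14,\frac q{12a}\Big\}.$$

By (13),

$$\gamma p/b\ge N/12\ge8.\tag{14}$$

*Step 2: the jumps.* With the infimum taken over those remaining $n$, let

$$\rho(r)=\min\Big\{\frac r2,\ \inf_n\Big(\frac{\gamma_n\pi_nw_n}4+|r-w_n|\Big)\Big\},\qquad\vartheta(r)=r-\rho(r).$$

The function $\rho$ is 1-Lipschitz. It is positive definite because $(w_n)$ has no accumulation point in $(0,\infty)$. Thus $\vartheta$ is nondecreasing, $\vartheta(r)\ge r/2$, and $\vartheta(w_n)\ge(1-\gamma\pi/4)w_n$.

At a jump, toss a coin that shows heads with probability $\pi$, and set

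$$(V^+,W^+)=\begin{cases}\big(\vartheta(V)/\pi,\ (1-\gamma)\vartheta(W)\big)&\text{on heads},\\[2pt]\big(0,\ (1+\gamma\pi)\vartheta(W)\big)&\text{on tails}.\end{cases}\tag{15}$$

Then

$$\mathbb EV^+\le V-\rho(V),\qquad\mathbb EW^+=(1-\gamma\pi^2)\vartheta(W)\le W-\rho(W).\tag{16}$$

*Step 3: a cycle that never drains the reservoir.* Call a state *charged* if $s\ge1+\gamma\pi/2$. From a charged state, flow for the time $T_0=\gamma\pi/(2b)$. By (12), $s\ge1$ throughout, and $u(t)\ge\min\{2\pi,pt/2\}$. By (14), $pT_0/2\ge2\pi$. So the flow ends with $u\ge2\pi$ and $s\ge1$. Now jump.

On tails,

$$s^+\ge(1+\gamma\pi)(1-\gamma\pi/4)\ge1+\gamma\pi/2,$$

so the state is charged again.

On heads, $u^+\ge1$ and $s^+\ge1-2\gamma\ge1/2$. Flow for the time $T_1=1/(2a)$. By (12), and since $q\ge2b$,

$$u(t)\ge1-at\ge\tfrac12,\qquad s(t)\ge\min\{2,\ 1-2\gamma+qt/2\}.$$

Since $qT_1/2\ge3\gamma$, this flow ends with $s\ge1+\gamma$. The state is again charged.

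Start from a charged state and repeat the cycle. For every sequence of tosses, the resulting hybrid arc is complete and satisfies $W\ge w_n/2$. Consecutive jumps are at least $T_0$ apart.

Under the linear bound on the decay rates, $\hat a(u)\le cu/\varepsilon_n$ for $u\le1$, so $\pi\ge\varepsilon_np/(4c)$. Then (14) gives

$$T_0\ge\frac{N\varepsilon_n}{96c}=\frac{K_n^{1/4}}{96\cdot8^dc}\to\infty.$$

Hence $T_0\ge T$ for large $n$. Without the linear bound, we take $T=0$.

*Step 4: one SP-SHDS for all $n$ and $\varepsilon$.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb S^1$ be the unit circle. The states are

$$x=(\xi,m,\tau,\pi,\gamma)\in\mathbb R_{\ge0}\times\mathbb S^1\times[0,T]\times[0,\tfrac12]\times[0,\tfrac14],\qquad z\in\mathbb C.$$

Let $X=C$ be this set, and let $D=\{y\in X:\tau=T\}$. Write $e=z-m$, and let $\operatorname{sgn}e=e/|e|$, with $\operatorname{sgn}0=0$. The flows are

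$$\begin{aligned}&\dot\xi\in-\alpha_x(\xi)+[0,\sigma_x(|e|)],\qquad\dot m\in[0,\sigma_z(\xi)]\,\mathrm im,\qquad\dot\tau\in[0,1],\qquad\dot\pi=\dot\gamma=0,\\&\varepsilon\dot z\in-\alpha_z(|e|)\operatorname{sgn}e+[0,\sigma_z(\xi)]\,\mathrm ie.\end{aligned}$$

The input $\zeta$ has the law $\mathbb P(\zeta\ge r)=1/r$ for $r\ge1$. Heads is allowed when $\zeta\pi\ge1$, and tails is allowed when $\zeta\pi\le1$. Thus heads has probability $\pi$, and ties have probability zero. A jump resets $\tau$ to $0$ and keeps $m,\pi,\gamma$. It sets

$$\xi^+=V^+,\qquad z^+=m+W^+\operatorname{sgn}e,$$

where $(V^+,W^+)$ is given by (15) at $(V,W)=(\xi,|e|)$.

The flow maps are continuous, with compact convex values. The jump map has a closed graph jointly in $(y,\zeta)$, and it is LB because $1/\pi\le\zeta$ on heads. The Basic Conditions follow.

Take $\mathcal M(x)=\{m\}$, $V=|\xi|$ and $W=|z-m|$. Let $\mathcal A$ be the set of slow states above with $\xi=0$. Both certificates are convex, hence regular, and Assumption 1 holds. The term along $\mathrm ie$ is orthogonal to $e$, and the reduced flow has $\dot\xi=-\alpha_x(\xi)$. This gives Assumption 2. Assumption 3 is (16). Assumption 4 holds with $k=0$, because $|\dot m|\le\sigma_z(V)$ and the supply to $\xi$ is at most $\sigma_x(W)$.

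It remains to lift the planar solution. Fix $\varepsilon\in(0,1]$ and take $n$ so large that $\varepsilon_n\le\varepsilon$ and, if jumps are used, $T_0\ge T$. Set $(\pi,\gamma)=(\pi_n,\gamma_n)$, or $(0,0)$ if no jumps are used. Given a solution of (11), write $\varsigma=\sigma_z(\min\{V,v_n\})$ and put

$$\xi=V,\qquad\dot m=\mathrm i\varsigma m,\qquad z=(1-\mathrm iW)m.$$

Then $e=-\mathrm iWm$, and differentiation gives

$$\varepsilon\dot z=\mathrm i\alpha_z(W)m+\varepsilon\varsigma Wm=-\alpha_z(|e|)\operatorname{sgn}e+\varepsilon\varsigma\,\mathrm ie.$$

Since $\varepsilon\le1$, this is an allowed velocity. Jumps preserve the relation $z=(1-\mathrm iW)m$. The timer can rise to $T$ and wait there until the next scheduled jump. Finally, the $j$th flow interval depends only on the first $j$ tosses, so the lifted arc is a causal random solution. ∎

Theorem 1(b) follows, because $V$ and $W$ in this system are globally Lipschitz and vanish on $\tilde{\mathcal A}$. Each of the two dwell-time hypotheses in Theorem 1 gives the linear bound in Proposition 2.

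For Theorem 2(b), choose $v_n,w_n\ge1$. Then $r_n\to\infty$. For each $\varepsilon\in(0,1]$ and each bounded set, some complete random solution therefore never meets that set. ∎

### 5.4 Proof of Corollary 1

Constant coefficients change $\Gamma$ by bounded factors, so we set them to one. Then

$$A=\frac{w^{s_x}}{v^{a_x}},\qquad B=\frac{v^{s_z}}{w^{a_z}},\qquad P=\frac{w^{t_x}}v,\qquad Q=\frac{v^{t_z}}w.$$

Since $\Gamma(v^n,w^n)=\Gamma(v,w)^n$, the gain is bounded on $[1,\infty)^2$, or on $(0,1]^2$, exactly when it is at most one there.

If $t_x\le0$, then $P,Q>1$ for any $v<1$ and small enough $w$. The case $t_z\le0$ is symmetric. So in proving (ii) we may assume $t_x,t_z>0$.

We claim that $\Gamma>1$ somewhere in either region if and only if $A,B>1$ or $P,Q>1$ somewhere in that region. The "if" part is immediate. For the converse, by symmetry it suffices to consider a point with $P,B,AB>1$ and $A,Q\le1$. Keep $w$ fixed, and note that $AB$ is monotone in $v$.

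- If $AB$ is nonincreasing in $v$, decrease $v$ to $w^{s_x/a_x}$. There $A=1$ and $B=AB>1$.
- Otherwise, increase $v$ to $w^{t_x}$. There $P=1$ and $Q=AB>1$.

The new point lies in the same region. It has $w\ne1$, since otherwise it would be $(1,1)$, where $AB=1$. So it is an interior point, and a slight decrease of $v$ proves the claim.

Now take logarithms. In $[1,\infty)^2$, the inequalities $A,B>1$ are solvable exactly when $s_xs_z>a_xa_z$, and $P,Q>1$ exactly when $t_x^+t_z^+>1$. In $(0,1]^2$, the corresponding conditions are $s_xs_z<a_xa_z$ and $t_xt_z<1$. This proves (i) and (ii).

Suppose the exponents on $(0,1]$ satisfy (ii), so that their $t_x,t_z$ are positive. Then $A,P\le1$ for $w\le1\le v$, and $B,Q\le1$ for $v\le1\le w$. This proves the statement about two sets of exponents.

For pure powers, $\Gamma$ is therefore bounded exactly when $s_xs_z=a_xa_z$ and $(t_x,t_z)=(t,1/t)$ for some $t>0$. Substituting $s_x=a_z-1+t$ and $s_z=a_x-1+1/t$ gives

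$$s_xs_z-a_xa_z=(t-1)\Big(a_x-1-\frac{a_z-1}t\Big).$$

The two factors give the two cases in (iii). ∎

## 6. Conclusions

For certificates with rates of polynomial type that each decrease in expectation at jumps, the gain (4) decides which interconnections guarantee stability in probability and recurrence for small $\varepsilon$. The quadratic-type condition can be relaxed, but not as far as for deterministic jumps. For power laws with an exponential boundary layer and non-exponential reduced dynamics, its exponents are the only ones that guarantee global stability.

The counterexamples use set-valued flows and jump multipliers that are not uniformly bounded. The exact condition under a prescribed bound on the multipliers, for rates outside the class (1), or for more than two time scales remains to be determined.
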